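# Transition-Independent Decentralized MDPs with Two Small Coverage Sets: Lowering the Exponent from k/2 to 2k/5

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coverage set algorithm of Becker, Zilberstein, Lesser and Goldman finds an optimal joint policy for two transition-independent agents tied by $k$ joint rewards. It works by solving single-agent MDPs. For fixed $k$, when both agents have coverage sets of at most $m$ planes, it can require $\Omega(m^{\lfloor k/2\rfloor})$ solves, as can any method that establishes a coverage set through solves. We present an exact algorithm that needs at most $m^{(2k+9)/5}(kL)^{O(k)}$ solves, where $L$ is the bit precision of the rewards, policy values and event probabilities. It proves a joint policy optimal without verifying either coverage set. The coefficient of $k$ stays below $1/2$ whenever the two coverage sets have polynomially related sizes. The gain is asymptotic: it needs $k$ to be large, and $m$ to be large compared with $kL$. For algorithms that access the agents only through solves, we also show that both coverage sets must enter such a bound and that the exponent must grow with $k$.

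## 1. INTRODUCTION

Planning for agents that share a goal but not their observations is NEXP-hard in general [7]. Becker, Zilberstein, Lesser and Goldman [5] isolated a more manageable class, in which each agent controls its own Markov decision process (MDP) and the agents interact only through $k$ joint rewards. Their example is a pair of planetary rovers whose experiments may complement or duplicate one another.

Their main theorem states that the *coverage set algorithm* (CSA) is complete and optimal. A policy of one agent defines a plane over a $k$-dimensional parameter space. CSA collects the planes of the upper envelope, and it confirms that none is missing by solving an MDP at every corner of that envelope. The authors measured the number of solves against the size $m$ of the coverage set and left a formal analysis open. An envelope of $m$ planes can have on the order of $m^{\lceil k/2\rceil}$ corners [16], so confirming the coverage set can cost far more than discovering it.

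We show that much of this cost can be avoided by sharing the work between the agents. If both coverage sets have at most $m$ planes and the precision is $L$ bits, then an optimal joint policy can be found with
$$m^{(2k+9)/5}\,(kL)^{O(k)}$$
solves (Theorem 3). The expected running time exceeds this bound by at most a fixed polynomial in $m$, $L$ and the input size. For every fixed $k\ge24$ there are instances on which the bound is polynomially smaller than the number of solves needed to establish either coverage set (Theorem 4).

CSA has been followed by an extension to more agents [6], dimensionality reduction [2] and error-bounded search [11]. The closest work is the bilinear programming algorithm of Petrik and Zilberstein [17], which discards regions of the parameter space that cannot improve the current solution. It is much faster than CSA in experiments, and its offline guarantees concern approximation error. Bökler and Mutzel [9] analyzed the counterpart of CSA in multi-objective optimization. Their bound has exponent $\lfloor d/2\rfloor$ in the output size for $d$ objectives, and here $d=k+1$. We know of no earlier bound in terms of $m$ in which the coefficient of $k$ is below $1/2$.

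Witness methods [18] take a different approach, looking inside the MDP and changing one action at a time. Their cost is governed by a number of policies, which can be exponentially larger than the number of planes. For instance, a lucrative first action that ends the mission gives $m=1$, whatever the rest of the MDP contains.

Our tools come from geometry. Covering a convex body by cells adapted to its boundary is the method of Macbeath regions [1, 3], whose connection with chains of faces was studied by Vernicos and Walsh [19]. We also use random sampling [10, 14] and maximal-volume submatrices [13]. In dimension four, it follows from Edelsbrunner and Sharir [12] that having few vertices and few facets restricts a polytope more than either condition alone. The new step is a tradeoff of this kind in every dimension: a point is either described by a few known planes, or free to move in many directions, which lowers the dimension of the search for it.

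Section 2 describes the problem. Section 3 presents the algorithm and proves its optimality and its cost. Section 4 gives hard instances, and Section 5 discusses what remains open.

## 2. FORMAL PROBLEM DESCRIPTION

We use the model of [5].

**DEFINITION 1.** A *problem* consists of two finite-horizon MDPs with rational data and independent transitions, each observed by its own agent, and $k$ joint rewards $(E_j^1,E_j^2,c_j)$ with $c_j\ne0$. Each $E_j^i$ is a *proper event*: a set of transitions of agent $i$ of which at most one occurs, at most once, in any history. The reward $c_j$ is earned when both events occur.

A local policy maps local states, which include the time, to actions. Let $V_i(\pi_i)$ be its expected local reward. Let $x(\pi_1),y(\pi_2)\in[0,1]^k$ list the probabilities of the events. The goal is to maximize the global value
$$GV(\pi_1,\pi_2)=V_1(\pi_1)+V_2(\pi_2)+\sum_{j=1}^k c_j\,x_j(\pi_1)\,y_j(\pi_2).$$

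**DEFINITION 2.** A problem has *precision* $L$, an integer at least 2, if the following hold. The $c_j$ have a common denominator at most $2^L$. So do the value and event probabilities of each individual policy. Finally, $|V_i(\pi_i)|+\sum_j|c_j|\le2^L$ for all policies.

A valid $L$ that is polynomial in the input size can be read off the input. Distinct global values differ by at least $2^{-6L}$.

### 2.1 Coverage Sets and Solves

**DEFINITION 3.** The *plane* of $\pi_1$ is the affine function
$$y\mapsto V_1(\pi_1)+\sum_jc_jx_j(\pi_1)y_j$$
on the parameter space $[0,1]^k$. Planes of agent 2 are defined symmetrically. Let $f_i$ be the upper envelope of the planes of agent $i$. The *coverage set* of agent $i$ consists of those planes that are strictly higher than all its other planes at some parameter point.

Policies with equal planes are counted once. Evaluating $f_1(y)$ means solving the *augmented MDP* of [5], in which each transition in $E_j^1$ earns an extra $c_jy_j$.

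A call $\mathrm{SOLVE}_i(y)$ returns a policy whose plane is highest at $y$, together with that plane. Ties are broken by solving at $y+(s_1\delta,\dots,s_k\delta^k)$, where the signs $s_j$ point into the cube. For all sufficiently small $\delta>0$, distinct planes have distinct values there, and the highest one is also highest at $y$. A $\delta$ of polynomial bit length suffices. Thus every returned plane belongs to the coverage set.

### 2.2 Two Geometric Tools

**FACT 1** [4]. From a finite set of rational vectors spanning $\mathbb R^D$, one can select in polynomial time $D$ vectors, called a *spanner*, such that every vector of the set is a linear combination of them with coefficients in $[-2,2]$.

**FACT 2.** A rational polytope of dimension at most $e$, given by $n$ inequalities and any number of equations, is the union of at most $2\,e!\,n^{e/2}$ sets, each the convex hull of at most $e+1$ of its vertices. These sets can be listed in polynomial time each.

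Fact 2 is the standard bottom-vertex decomposition [10]. Choose a vertex in every face, and take the hull of the chosen vertices along each maximal chain of faces. Shooting rays from the chosen vertices shows that these hulls cover the polytope. The chains can be listed by linear programming. Their number is largest for the dual of a cyclic polytope [8, 16], which gives the bound.

## 3. TWO-SIDED COVERAGE ALGORITHM

The algorithm keeps a set $O_i$ of known planes for each agent, with one policy per plane. Each round has three parts:

1. Describe the region in which a plane of agent 1 does not improve the best known value when paired with a known policy of agent 2.
2. Cover a neighborhood of the known planes of agent 1, and of their mixtures, by a small number of cells inside this region.
3. Test each cell by solving MDPs of both agents. If no new plane appears, the best known pair is optimal.

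Figure 1 gives pseudo-code.

```
function TWO-SIDED(MDP1, MDP2, joint rewards, L)
  O1 ← {SOLVE1(0)};  O2 ← {SOLVE2(0)}
  do
    rename the agents so that |O1| ≥ |O2|
    best ← the pair in O1 × O2 with highest GV
    construct A and B                       /* Section 3.1 */
    Z ← COVER(A, B)                         /* Section 3.2 */
    for each piece X obtained from Z        /* Section 3.3 */
      call SOLVE1(y_X)
      call SOLVE2(x(a)) for each vertex a of X
    add all returned planes to O1 and O2
  while some returned plane was new
  return best
```

**Figure 1: Two-Sided Coverage Algorithm**

### 3.1 Creating the Slack Functions

Put $D=k+2$, $U=2^L$ and $\varepsilon=2^{-6L-1}$. Let $\theta$ be the best global value in $O_1\times O_2$, and let $\hat f_i$ be the envelope of $O_i$.

Identify an affine function $a(y)=v+g\cdot y$ with the point $(1,v,g)\in\mathbb R^D$. Write $v(a)=v$ and $x(a)=(g_j/c_j)_j$. Every plane of agent 1 lies in the box
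$$\Omega=\{a:\ |v(a)|\le U,\ x(a)\in[0,1]^k\}.$$
The members of $\Omega$ that are already dominated form the compact set
$$\mathrm{Dom}=\{a\in\Omega:\ a\le\hat f_1\text{ on }[0,1]^k\}.$$

**DEFINITION 4.** The set $A$ consists of the functions $p-4Ur$, where $p\in O_1$ and $r$ is one of $0,\ 1,\ y_j,\ 1-y_j$. The set $B$ of *slack functions* consists of
$$q_\pi(a)=\theta+\varepsilon-V_2(\pi)-a(y(\pi))\qquad(\pi\in O_2),$$
together with $6U\pm v$ and $6U\pm g_j$. Using the first coordinate for the constant term, we regard the slack functions as linear functionals on $\mathbb R^D$.

**PROPOSITION 1.** *We have $\mathrm{Dom}\subseteq\operatorname{conv}A$. The set $B$ spans the dual of $\mathbb R^D$, and $\varepsilon\le q(p)\le11U$ for all $q\in B$ and $p\in A$.*

PROOF. Let $a\in\mathrm{Dom}$. By the minimax theorem, some $\bar p\in\operatorname{conv}O_1$ satisfies $\bar p\ge a$ on the cube. The function $\bar p-a$ is its minimum plus a nonnegative multiple of either $y_j$ or $1-y_j$ for each $j$. These $k+1$ coefficients sum to its maximum, which is at most $3U$. Hence $a=\bar p-4U\bar r$ for a convex combination $\bar r$ of the functions $r$, and $a\in\operatorname{conv}A$.

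Every member of $A$ lies below a known plane on the cube, so $q_\pi\ge\varepsilon$ on $A$. Its coefficients and its values on the cube have absolute value at most $5U$. Since $|\theta|\le2U$, the remaining inequalities follow. The functionals $6U\pm v$ and $6U\pm g_j$ already span the dual. □

### 3.2 Finding a Small Cover

Divide the slack functions by $11U$. This subsection uses only the following properties.

- $A$ lies in the hyperplane with first coordinate 1, and $B$ spans the dual.
- $2^{-\ell}\le q(p)\le1$ for all $q\in B$ and $p\in A$. We may take $\ell=7L+5$.
- $|A|\le2DM$ and $|B|\le N+2D$, where $M\ge N\ge2$ are powers of two. We take the least such values with $M\ge|O_1|$ and $N\ge|O_2|$.

Set
$$\Lambda=D+\ell+\log_2N,\qquad \eta=\frac1{12D},\qquad \tau=\frac{\eta}{40D^2},\qquad \omega=\frac{\eta\tau}{12D^3}.$$
Within this subsection, $x$ denotes a point of $\mathbb R^D$.

**DEFINITION 5.** For a spanning subset $R\subseteq B$, let $K_R$ be the set on which all members of $R$ are positive. For $x,z\in K_R$ and $w\in\mathbb R^D$, put
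$$d_R(x,z)=\max_{q\in R}\left|\ln\frac{q(x)}{q(z)}\right|,\qquad \|w\|_{R,x}=\max_{q\in R}\frac{|q(w)|}{q(x)}.$$
An *$R$-cover* is a set $Z\subseteq K_R$ such that every $x\in\operatorname{conv}A$ has $d_R(x,z)\le\eta$ for some $z\in Z$.

The function $d_R$ is Thompson's metric on the cone $K_R$. Note that
$$\|z-x\|_{R,x}\le\eta/2\quad\Longrightarrow\quad z\in K_R\ \text{ and }\ d_R(x,z)\le\eta.\tag{1}$$

For $z\in K_R$, a spanner of $\{q/q(z):q\in R\}$ gives linear *local coordinates* $u=(u_1,\dots,u_D)$. They satisfy $u(z)=\mathbf 1$ and
$$|q(w)|\le2D\,q(z)\,\|u(w)\|_\infty\qquad(q\in R,\ w\in\mathbb R^D).\tag{2}$$
Let $\mathrm{Box}_R(z)=\{w:\|u(w)-\mathbf 1\|_\infty\le3\eta\}$. By (2), every $q\in R$ lies between $q(z)/2$ and $3q(z)/2$ on this box.

We also fix a set $G$ of $\Lambda^{O(1)}$ rationals such that every $\mu\in[-D,D]$ has a rounding $\tilde\mu\in G$ with
$$|\mu-\tilde\mu|\le\tau\,(|\mu|+2^{-\ell}).\tag{3}$$
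Floating-point numbers with $O(\log D)$ mantissa bits and $O(\ell+\log D)$ possible exponents form such a set.

We approach a $B$-cover through twelve levels of samples. Let $R_0$ be a spanner of $B$, and let $R_{12}=B$. For $i=11,\dots,1$, form $R_i$ by keeping $R_0$ and keeping each other member of $R_{i+1}$ independently with probability $1/\lceil N^{1/12}\rceil$.

**PROPOSITION 2.** *Let $\rho=C\Lambda^3N^{1/12}$ for a sufficiently large absolute constant $C$. With probability at least $1/2$, for every $0\le i<12$ and every parallelotope $X\subseteq K_{R_i}$, at most $\rho$ members of $R_{i+1}$ fail to be positive on $X$.*

PROOF. The expected size of $R_1$ is at most $3D+N^{1/12}$. By Markov's inequality, the case $i=0$ fails with probability at most $1/4$.

A parallelotope is specified by $D(D+1)$ real numbers. The members of $B$ that fail to be positive on it are determined by the signs of $2^D|B|$ linear forms in those numbers. Since $n$ linear forms in $t$ variables have at most $(2n+1)^t$ sign vectors, only $\exp(O(\Lambda^3))$ subsets of $B$ arise.

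Fix $i\ge1$ and condition on $R_{i+1}$. A subset with more than $\rho$ members in $R_{i+1}$ is missed by $R_i$ with probability at most $\exp(-C\Lambda^3/2)$. If $X\subseteq K_{R_i}$, then its subset is missed. A union bound completes the proof. □

The next proposition is the source of the improvement. Let $\mathrm{Comb}(j)$ be the set of linear combinations of $j$ points of $A$ with coefficients in $G$. For $j\le D$ it has at most $M^j\Lambda^{O(D)}$ points.

**DEFINITION 6.** A point $x\in\operatorname{conv}A$ is *$j$-free for $R$* if there is a $j$-dimensional linear subspace $W$ on which
$$\|w\|_{B,x}\le(D/\tau)\,\|w\|_{R,x}.$$

In these directions, the slack functions outside the sample restrict movement little more than the sample does. A $j$-free point is also $j'$-free for $j'\le j$.

**PROPOSITION 3.** *For every $x\in\operatorname{conv}A$ and every spanning $R\subseteq B$, there is a $j\le D$ such that $x$ is $j$-free for $R$ and $d_R(x,z)\le\eta$ for some $z\in\mathrm{Comb}(j)\cap K_R$.*

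PROOF. By Carathéodory's theorem, $x=v_1+\dots+v_D$ with $v_s=\lambda_sp_s$, $p_s\in A$ and $\lambda_s\in[0,1]$. Consider the matrix
$$H=\big(q(v_s)/q(x)\big)_{q\in R,\ s\le D}.$$
Among its square submatrices of all sizes $j\ge0$, choose $H_{I,S}$ to maximize $|\det H_{I,S}|\,\tau^{-j}$. The empty determinant is 1, so the chosen matrix is invertible. Maximality has three consequences.

1. The entries of $H_{I,S}^{-1}$ have absolute value at most $1/\tau$. Up to sign, they are minors of size $j-1$ divided by $\det H_{I,S}$.
2. For $t\notin S$, the entries of $\gamma^t=H_{I,S}^{-1}H_{I,t}$ have absolute value at most 1, by Cramer's rule.
3. The residual $e_t=v_t-\sum_{s\in S}\gamma^t_sv_s$ satisfies $\|e_t\|_{R,x}\le\tau$. Indeed, $q(e_t)/q(x)$ is zero for $q\in I$, and otherwise equals $\pm\det H_{I\cup\{q\},S\cup\{t\}}/\det H_{I,S}$.

Let $W$ be the span of the $j$ independent vectors $v_s$, $s\in S$, and let $w=\sum_{s\in S}\xi_sv_s$. For every $q\in B$, including those outside $R$, the numbers $q(v_s)$ are nonnegative and sum to at most $q(x)$. Together with the first consequence, this gives
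$$\|w\|_{B,x}\le\|\xi\|_\infty\le(D/\tau)\|w\|_{R,x}.$$
So $x$ is $j$-free.

The other two consequences give $x=\sum_{s\in S}\kappa_sv_s+e$, with $|\kappa_s|\le D$ and $\|e\|_{R,x}\le D\tau$. Round $\mu_s=\kappa_s\lambda_s$ by (3), and put $z=\sum_{s\in S}\tilde\mu_sp_s$. For $q\in R$,
$$|q(z)-q(x)|\le D\tau q(x)+\tau\sum_{s\in S}\big(Dq(v_s)+2^{-\ell}\big)\le3D\tau\,q(x).$$
Now apply (1). □

Each free direction removes one dimension from the search at the next level.

**PROPOSITION 4.** *Suppose that the conclusion of Proposition 2 holds. Given $0\le i<12$, $z\in K_{R_i}$ and $0\le j\le D$, one can list a set $\mathrm{Refine}_i(z,j)\subseteq K_{R_{i+1}}$ of at most*
$$N^{(D-j)/24}\Lambda^{O(D)}$$
*points with the following property. If $x\in\operatorname{conv}A$ is $j$-free for $R_i$ and $d_{R_i}(x,z)\le\eta$, then $d_{R_{i+1}}(x,z')\le\eta$ for some listed $z'$.*

PROOF. Let $X=\mathrm{Box}_{R_i}(z)$, with local coordinates $u$. At most $\rho$ members of $R_{i+1}$ fail to be positive on $X$.

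A *slice* is obtained by fixing $j$ of the coordinates $u_t$ at multiples of $\omega$ in $[0,2]$. There are $D^{O(D)}$ slices. For each slice $\Pi$, form the polytope
$$Y=X\cap\Pi\cap\{w:q(w)\ge0\text{ for all }q\in R_{i+1}\}.$$
It has dimension at most $D-j$ and needs at most $\rho+2D$ inequalities. Decompose it by Fact 2. For each hull in the decomposition, list all combinations of its defining vertices with coefficients in $G$ that lie in $K_{R_{i+1}}$. The total number of points is at most $(\rho+2D)^{(D-j)/2}\Lambda^{O(D)}$, as required.

Let $x$ be as stated, and let $W$ be its free subspace. We first move $x$ onto a slice. In a $D\times j$ basis matrix of $u(W)$, choose a set $J$ of $j$ rows with largest absolute determinant. By Cramer's rule, $w\mapsto u_J(w)$ is a bijection from $W$ to $\mathbb R^J$, and $\|u(w)\|_\infty\le D\|u_J(w)\|_\infty$ on $W$. Hence there is a $w\in W$ with $\|u(w)\|_\infty\le D\omega$ such that the $J$-coordinates of $x'=x+w$ are multiples of $\omega$.

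By (2), and since $q(z)\le e^\eta q(x)$ for $q\in R_i$, we have $\|w\|_{R_i,x}\le3D^2\omega$. Freeness gives
$$\|w\|_{B,x}\le3D^3\omega/\tau=\eta/4.$$
In particular, $x'\in K_B$. Also $\|u(x')-\mathbf 1\|_\infty\le2\eta+D\omega\le3\eta$. So $x'$ lies in one of the polytopes $Y$.

Write $x'=\sum_t\mu_ty_t$ as a convex combination of the at most $D+1$ vertices defining one hull, and put $z'=\sum_t\tilde\mu_ty_t$. On $X$, every $q\in R_0$ is positive and at most $\frac32e^\eta q(x)\le2$. Since $R_0$ is a spanner of $B$, it follows that $0\le q(y_t)\le4D$ for all $q\in R_{i+1}$. For these $q$, (3) gives
$$|q(z')-q(x')|\le\tau\big(q(x')+4D(D+1)2^{-\ell}\big)\le10D^2\tau\,q(x)=\tfrac\eta4\,q(x).$$
Thus $\|z'-x\|_{R_{i+1},x}\le\eta/2$, and (1) applies. □

For $b\ge1$, define
$$\alpha(b)=b\left(1-\Big(1-\frac1{24b}\Big)^{12}\right).$$
Bernoulli's inequality gives $\alpha(b)<1/2$. Since $(23/24)^{12}>0.60006$, we have $\alpha(1)<2/5$.

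**THEOREM 1.** *Let $b=\log M/\log N$. There is a $B$-cover with at most $N^{\alpha(b)D}\Lambda^{O(D)}$ points. A randomized procedure finds one in expected time at most this bound times a fixed polynomial in the encoding length of $A$, $B$ and $2^\ell$.*

PROOF. Define
$$h_0=0,\qquad h_{i+1}=h_i+\frac{D-h_i/b}{24}.$$
Then $bD-h_i=bD(1-1/(24b))^i$, so $h_{12}=\alpha(b)D$. We construct an $R_i$-cover $Z_i$ of size $N^{h_i}\Lambda^{O(D)}$ for each $i$. There are only twelve steps, so the implied constants remain absolute.

The members of $R_0$ form a coordinate system. Let $Z_0$ consist of the points whose coordinates in this system are powers of $1+\eta$ in $[2^{-\ell-1},1]$. This is an $R_0$-cover of size $\Lambda^{O(D)}$.

Given $Z_i$, put $j_i=\lceil h_i/b\rceil\le D$ and
$$Z_{i+1}=\bigcup_{z\in Z_i}\mathrm{Refine}_i(z,j_i)\ \cup\ \bigcup_{j<j_i}\ \bigcup_{z\in\mathrm{Comb}(j)\cap K_{R_i}}\mathrm{Refine}_i(z,j).$$
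Take $x\in\operatorname{conv}A$, and let $j$ be given by Proposition 3 for $R_i$. If $j\ge j_i$, then $x$ is $j_i$-free, and the first union covers it by Proposition 4. If $j<j_i$, the second union covers it.

Up to factors $\Lambda^{O(D)}$, the first union has size at most $N^{h_i+(D-j_i)/24}\le N^{h_{i+1}}$. Term $j$ of the second has size at most $N^{bj+(D-j)/24}$. This exponent increases with $j$, and $j<h_i/b$, so it too is at most $h_{i+1}$.

The procedure COVER carries out this construction and returns $Z_{12}$. It starts again with new samples if it meets a box on which more than $\rho$ functionals of the next level fail to be positive. By Proposition 2, the expected number of attempts is at most two. Facts 1 and 2 give the time bound, since each of the twelve levels increases bit lengths by at most a polynomial factor. □

### 3.3 Certifying the Optimal Joint Policy

Write $K=K_B$ and $d=d_B$. For each point $z$ of the cover, cut $\mathrm{Box}_B(z)$ into $(48D)^D$ closed *cells* of side $\eta/(8D)$ in local coordinates. The cells have two properties.

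- Each cell lies in $K$ and has $d$-diameter at most $\eta/2$. By (2), a functional $q\in B$ varies by at most $\eta q(z)/4$ on the cell, where it is at least $q(z)/2$.
- Every point within distance $\eta$ of $\operatorname{conv}A$ lies in a cell. Such a point is within $2\eta$ of some $z$, and $e^{2\eta}-1\le3\eta$.

**DEFINITION 7.** A *piece* is a nonempty intersection $X$ of a cell with $\Omega$. Its *test point* $y_X\in[0,1]^k$ maximizes
$$\min_{a\in X}a(y)-\hat f_1(y).$$

A piece is defined by at most $4D$ inequalities, so it has at most $2^{4D}$ vertices. Its test point is found by linear programming.

**THEOREM 2.** *If a round returns no new plane, then the best pair in $O_1\times O_2$ is an optimal joint policy.*

PROOF. Let $P\subseteq\Omega$ be the convex hull of all planes of agent 1, known or not.

*The solves of agent 1 confine $P$ to the pieces.* Suppose that a piece $X$ misses Dom. Then $\max_y(a(y)-\hat f_1(y))>0$ for every $a\in X$. The expression is affine in $a$ and concave in $y$, and both domains are compact and convex. By the minimax theorem, $a(y_X)>\hat f_1(y_X)$ for all $a\in X$. No new plane was returned, so $\hat f_1(y_X)=f_1(y_X)$. Therefore $X$ misses $P$.

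For $a\in K$, let $\Delta(a)$ be the $d$-distance from $a$ to Dom, and set
$$P'=\{a\in P\cap K:\Delta(a)<\eta\}.$$
This set contains $O_1$ and is open in $P$. By Proposition 1, each $a\in P'$ lies in a piece. That piece meets $P$, so it meets Dom, and hence $\Delta(a)\le\eta/2$.

All slack functions are bounded away from zero on $P'$. Thus every limit point of $P'$ lies in $P\cap K$ and satisfies $\Delta\le\eta/2$, so $P'$ is also closed. Since $P$ is connected, $P'=P$. Every plane of agent 1 therefore lies in a piece.

*The solves of agent 2 bound the value on each piece.* Define the convex function $\Phi(a)=v(a)+f_2(x(a))$ on $\Omega$. If $a$ is the plane of $\pi_1$, then $\Phi(a)=\max_{\pi_2}GV(\pi_1,\pi_2)$. At a vertex $a$ of a piece, no new plane of agent 2 was returned, so
$$\Phi(a)=\max_{\pi\in O_2}\big(V_2(\pi)+a(y(\pi))\big)<\theta+\varepsilon,$$
where the inequality holds because $a\in K$. By convexity, $\Phi<\theta+\varepsilon$ on every piece.

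Every global value is thus less than $\theta+\varepsilon$. Distinct global values differ by more than $\varepsilon$, so $\theta$ is optimal. □

**THEOREM 3.** *Let $m\ge2$ and $\beta\ge1$. Consider a two-agent problem with $k$ joint rewards and precision $L$, in which one coverage set has at most $m$ planes and the other at most $m^\beta$. Without knowing $m$ or $\beta$, the two-sided coverage algorithm returns an optimal joint policy after at most*
$$m^{\alpha(\beta)(k+2)+\beta}\,(kL)^{O(k)}$$
*solves, where $\alpha(\beta)<1/2$. In particular, if both coverage sets have at most $m$ planes, it makes at most*
$$m^{(2k+9)/5}\,(kL)^{O(k)}$$
*solves. Optimality and these bounds do not depend on the random choices. The expected running time is at most the bound on the solves times a polynomial of fixed degree in $m^\beta$, $L$ and the input size.*

PROOF. **Termination.** Every round but the last adds a plane of one of the coverage sets. There are at most $2m^\beta$ rounds.

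**Optimality.** Apply Theorem 2 to the last round.

**Cost.** Because $|O_1|\ge|O_2|$, each round has $N\le2m$ and $M\le(2m)^\beta$. The logarithm of the factor $N^{\alpha(b)D}$ in Theorem 1 is the twelfth iterate, starting from 0, of
$$h\mapsto h+\Big(D-\frac h{\log M}\Big)\frac{\log N}{24}.$$
For $M\ge N$ and $0\le h\le D\log M$, this map is nondecreasing in $h$, $M$ and $N$. The factor is therefore at most $(2m)^{\alpha(\beta)D}$.

There are at most $2^{O(kL)}$ planes of precision $L$, so $\Lambda=O(kL)$. Each point of the cover leads to $D^{O(D)}$ solves. Multiplying by the number of rounds gives the first bound, and $\alpha(1)<2/5$ gives the second. The time bound follows from Theorem 1, since each solve takes polynomial time and the tests for one piece can be computed in $2^{O(D)}$ times polynomial time. □

Interleaving the algorithm with CSA, one solve at a time, keeps the bound on the solves and never uses more than twice as many solves as CSA.

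## 4. HARD INSTANCES

We compare the algorithms on explicit families of instances. The lower bounds concern *solve-based* algorithms. These are deterministic, know $k$, the $c_j$, $L$ and $m$, learn about the MDPs only through SOLVE, and output policies that SOLVE has returned. CSA is of this type. So is our algorithm if it tries the possible samples in a fixed order, which does not affect its bound on the solves.

Any finite list of rational pairs $(V,x)$ with $x\in[0,1]^k$ is the list of policies of a one-step MDP. The action for $(V,x)$ pays $V$ and draws a uniform number in $[0,1]$. The next state records its position among the $x_j$, and event $j$ occurs if it is below $x_j$. It therefore suffices to specify planes.

Each family below involves finitely many planes. By the tie-breaking rule, we may assume that every call is made at a point where all distinct planes of the family have distinct values.

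**THEOREM 4.** *Fix $k\ge2$. For arbitrarily large $m$, the following tasks require $\Omega(m^{\lfloor k/2\rfloor})$ solves in the worst case from any solve-based algorithm, even with $L=O(\log m)$:*

*(a) finding the coverage set of an agent of the algorithm's choice, when both coverage sets have at most $m$ planes;*

*(b) finding an optimal joint policy, when only one coverage set is required to have at most $m$ planes.*

PROOF. Let $r=\lfloor k/2\rfloor$, $c_j=3$ and $s(y)=\sum_jy_j$. Give agent 1 the planes $s$ and $s+\phi_{i,t}$, where
$$\phi_{i,t}(y)=\frac{2t}n\,y_{2i-1}-\frac{t^2}{n^2}-y_{2i}\qquad(1\le i\le r,\ 0\le t\le n).$$
All slopes lie in $[0,3]$, as required. For $\mathbf t\in\{0,\dots,n-1\}^r$, a variant of this base instance adds the plane
$$a_{\mathbf t}=s+\frac1{2r+1}\Big(n^{-2}+\sum_{i=1}^r(\phi_{i,t_i}+\phi_{i,t_i+1})\Big).$$
In each variant, agent 1 has at most $m=r(n+1)+2$ planes.

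Let $w_{\mathbf t}$ have coordinates $y_{2i-1}=(t_i+\frac12)/n$ and $y_{2i}=t_i(t_i+1)/n^2$, with last coordinate 0 if $k$ is odd. At this point,
$$\phi_{i,t}=-(t-t_i)(t-t_i-1)/n^2\le0,$$
with equality for $t\in\{t_i,t_i+1\}$. So $a_{\mathbf t}$ exceeds the base envelope there.

Conversely, suppose that $a_{\mathbf t}$ exceeds the base envelope at $y$. The gaps between that envelope and the $2r+1$ planes averaged in $a_{\mathbf t}$ then sum to less than $n^{-2}$. Hence $|\phi_{i,t_i+1}(y)-\phi_{i,t_i}(y)|<n^{-2}$, which says that $t_i/n<y_{2i-1}<(t_i+1)/n$ for every $i$. One solve therefore detects at most one of the $n^r$ variants.

For (a), make agent 2 a copy of the base agent 1. With fewer than $n^r$ solves, some variant of the chosen agent is undetected, and the output is wrong on that variant.

For (b), give agent 2 one policy with probabilities $w_{\mathbf t}$ and local value $-s(w_{\mathbf t})$ for each $\mathbf t$. Every base pair has value at most 0, while every variant has positive optimum. The same argument applies. □

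On the instances in (a), Theorem 3 gives $m^{(2k+9)/5}(\log m)^{O(k)}$ solves. For every fixed $k\ge24$, this is polynomially fewer than CSA needs on either agent. Part (b) shows why the bound must depend on both coverage sets.

One might hope for an exponent independent of $k$ when both sets are small. The next construction rules this out. It hides one policy in each agent, using the incidence structure of Kitaev's toric code [15].

**THEOREM 5.** *Fix an integer $r\ge3$ and let $k=6r^2$. For arbitrarily large $m$, every solve-based algorithm needs $\Omega(m^{r/4})$ solves in the worst case to find an optimal joint policy, even when both coverage sets have at most $m$ planes and $L=O(\log m)$.*

PROOF. We describe policies by vectors $p,q\in[-W,W]^k$, where $W=3n^2$ and $n\ge2$. Put $p=W(2x-\mathbf 1)$ and $q=W(2y-\mathbf 1)$, and take
$$c_j=-4W^2,\qquad V_1=2W^2\sum_jx_j-kW^2,\qquad V_2=2W^2\sum_jy_j.$$
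Then $GV=-p\cdot q$, and a solve minimizes the inner product with a chosen vector $u$.

**The base instance.** Take the $r\times r$ grid on the torus, with its $2r^2$ edges oriented right and up. Give each edge a block of three coordinates, and write $(\cdot)_e$ for a vector placed in block $e$. A *face vector* is plus or minus the signed boundary of a face. A *star vector* is plus or minus the signed incidence vector of the four edges at a vertex. Every face vector is orthogonal to every star vector.

Let $\gamma(t)=(1,t,t^2)$ and $\chi(t)=(t^2,-2t,1)$, with primes denoting derivatives. Then
$$\gamma(s)\cdot\chi(t)=(s-t)^2,\qquad \gamma'(s)\cdot\chi(t)=-\gamma(s)\cdot\chi'(t)=2(s-t),\qquad \gamma'(s)\cdot\chi'(t)=-2.$$
For a labeling $z$ of the edges by $\{1,\dots,n\}$, let $F_z$ consist of 0, the vectors $\gamma(z_e)_e$, and the vectors
$$\sum_{e:\,h_e\ne0}\big(\gamma(z_e)+\tfrac14h_e\gamma'(z_e)\big)_e\qquad(h\text{ a face vector}).$$
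Define $G_z$ in the same way from $\chi$ and the star vectors. Each set has $J=1+4r^2$ members. The base policies of the two agents are $\bigcup_zF_z$ and $\bigcup_zG_z$. Each vector depends on at most four labels, so there are $O(r^2n^4)$ of them.

Consider the vector of a face $h$ under labeling $z$ and that of a star $g$ under labeling $z'$. With $d_e=z_e-z'_e$, their inner product is
$$\sum_{e:\,h_eg_e\ne0}\Big(d_e^2+\tfrac12(h_e-g_e)d_e\Big)-\tfrac18\,h\cdot g.$$
This is nonnegative, and it is zero when $z=z'$. The same holds for the single-edge vectors. So all base pairs have value at most 0.

**The variants.** Let $\xi$ indicate the horizontal edges of one row, and $\zeta$ the horizontal edges of one column. Then $\xi$ is orthogonal to the star vectors, $\zeta$ is orthogonal to the face vectors, and $\xi\cdot\zeta=1$. With $\delta=1/(40r^2J)$, variant $z$ adds the policies
$$p_z=\frac1J\sum_{p\in F_z}p+\delta\sum_e\xi_e\gamma'(z_e)_e,\qquad q_z=\frac1J\sum_{q\in G_z}q+\delta\sum_e\zeta_e\chi'(z_e)_e.$$
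Their global value is $2\delta^2>0$. On this variant, the algorithm must therefore see an added policy.

**One solve detects few variants.** Suppose that $p_z\cdot u<\mu$, where $\mu\le0$ is the minimum of $p\cdot u$ over the base policies. Put $\varphi_e(t)=\gamma(t)_e\cdot u$ and $\sigma=\sum_e\xi_e\varphi'_e(z_e)$. Then $\sigma<0$, and the nonnegative numbers $p\cdot u-\mu$, for $p\in F_z$, sum to less than
$$\nu=J\delta|\sigma|=|\sigma|/(40r^2).$$
Since $0\in F_z$, it follows that $|p\cdot u|<\nu$ for all $p\in F_z$. Thus $|\varphi_e(z_e)|<\nu$ for every edge, and $|\sum_eh_e\varphi'_e(z_e)|<20\nu$ for every face vector $h$.

The indicator of any row differs from $\xi$ by a sum of at most $r^2$ face vectors. The sum of $\varphi'_e(z_e)$ along each row therefore has absolute value at least $|\sigma|/2$. So every row contains an edge with
$$|\varphi'_e(z_e)|\ge|\sigma|/(2r)>4\,|\varphi_e(z_e)|.$$

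A polynomial $\varphi$ of degree at most two satisfies $|\varphi'(t)|>4|\varphi(t)|$ only if it is nonzero and $t$ is at distance less than $1/2$ from one of its complex roots. This allows at most two integers $t$. For fixed $u$, the fraction of labelings detected is therefore at most $(2r/n)^r$. The same argument applies to agent 2, with columns and stars in place of rows and faces.

An algorithm making fewer than $(n/2r)^r$ solves on the base instance leaves some variant undetected, and it returns a suboptimal pair on that variant. Taking $m=\Theta(n^4)$ completes the proof. □

## 5. CONCLUSION

The coverage set algorithm proves a joint policy optimal by first proving that one agent has no further useful policies. We have shown that optimality can be certified more cheaply. One agent's solves confine its unknown policies to a collection of cells, and the other agent's solves show that those cells contain nothing better. When both coverage sets have at most $m$ planes, this lowers the exponent of $m$ from $k/2+O(1)$ to $2k/5+O(1)$, at the price of a factor $(kL)^{O(k)}$.

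The result is theoretical. We have not implemented the algorithm, and its constants are large. The best exponent for solve-based algorithms remains open, between $\Omega(\sqrt k)$ and our bound. Using more than twelve levels in Theorem 1 moves the coefficient $2/5$ toward $1-e^{-1/2}\approx0.393$, with a larger constant in the precision factor. We also do not know whether the dependence on $L$ can be removed.
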